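\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{propos}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newenvironment{pf}{\par\noindent\emph{\textbf{Proof}}: }{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks

\title{From One Ultra-Local Observer to Exponential Gain Bounds and a Sharp Condition for Exact Reconstruction of Band-Limited Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

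\begin{document}
\maketitle

\begin{abstract}
We study fault estimation for systems with a known, globally Lipschitz nonlinearity. Ghanipoor et al.\ model the fault by a chain of $r$ integrators and design an observer by a semidefinite program. They guarantee zero asymptotic error for polynomial faults of degree less than $r$. We assume that their program is feasible at a single order $k$, with $\mathcal L_2$-gain $\gamma_0$, and strengthen its conclusions using causal estimators that store past data. First, for every $\kappa>\ee^{3/2}\gamma_0^{1/k}$, we obtain ISS and $\mathcal L_2$ gains $O(\kappa^r)$ at all orders $r\ge k$. For plants with a regular right half-plane zero that excites the nonlinearity, exponential dependence on $r$ is optimal, whereas the value of the program grows at least like $c^r r!$. Second, we give a necessary and sufficient condition for reconstructing all faults with bounded $k$-th derivative and spectrum in a given compact band, with zero asymptotic error, from noise-free data and uniformly over the Lipschitz class. When the condition holds, convergence is exponential. It always holds for bandwidths below $\gamma_0^{-1/k}$, and it does not require minimum phase.
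\end{abstract}

\section{Introduction}

Maintenance decisions depend on how large a fault is and how it evolves, so the fault signal has to be recovered from inputs and outputs while the plant is running. For arbitrary signals, this requires a minimum-phase condition even when the plant is linear \cite{hautus}. Without such a condition, an estimator must rely on some regularity of the fault. The question is how much accuracy this regularity can provide.

Ghanipoor, Murguia, Mohajerin Esfahani, and van de Wouw \cite{source} describe the fault $f$ by an ultra-local model, that is, a chain of $r$ integrators. For Lipschitz systems, their Theorem~1 gives a semidefinite program (SDP) whose solution is an observer with Input-to-State Stable (ISS) error dynamics and a certified $\mathcal L_2$-gain from $f^{(r)}$ to the fault estimation error. The same authors later included noise and model uncertainty \cite{robust} and developed linear filters \cite{linear}. Related $\mathcal L_2$ observers appear in \cite{corless}. These ultra-local designs guarantee zero error for polynomial faults of a prescribed degree. In \cite{kravaris}, zero error is obtained for faults generated by a known finite-dimensional exosystem, under an algebraic condition on the plant.

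More is known for linear plants. Fault estimators that use frequency information are designed in \cite{dong}. Inputs of nonminimum-phase systems can be reconstructed with a delay, with an error that decays as the delay grows \cite{naderi}. It is also classical that a directly observed band-limited signal can be predicted from its past; see \cite{dokuchaev} and the references therein. These frequency-domain arguments do not carry over directly to Lipschitz systems, where a band-limited fault produces states and outputs that are not band-limited.

We assume only that the program of \cite{source} is feasible at one order $k$, with gain $\gamma_0$, and improve its guarantees in two ways. First, we run the order-$k$ observer repeatedly over the stored data, feeding it the derivative of a smoothing spline fitted to its previous output. This gives gains $O(\kappa^r)$ at every order $r\ge k$, for any $\kappa>\ee^{3/2}\gamma_0^{1/k}$. For plants with a regular unstable zero (Definition~\ref{def:zero}), no estimator has a gain below $|\zeta_0|^{-r}$, where $\zeta_0$ is the zero, and the gains certified in \cite{source,robust} are at least $c^rr!$. Second, we characterize the compact frequency bands whose faults can all be reconstructed with zero asymptotic error, from noise-free data and uniformly over the Lipschitz class. The estimator knows the band, but needs no exosystem and introduces no delay.

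Several tools are borrowed. Repeated observer passes are used to recover initial states in \cite{ramdani}. Our weighted interpolation inequality combines Hermite expansions, as in \cite{alves}, with the restricted-range principle for weighted polynomials \cite{mhaskar}. Prediction through polynomial approximation is a standard idea. We adapt it to delayed estimates whose accuracy improves with the delay.

\textbf{Notation:} The Euclidean norm is $|\cdot|$, and $\col[\cdot]$ stacks vectors. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over the domain of the signal. We write $\partial$ for the time derivative, $H^r$ for Sobolev spaces, and $\cF$ for the Fourier transform. The spectrum of $h$ is the support of the distribution $\cF h$. The closed $\eta$-neighborhood of $\Lambda\subset\R$ is $\Lambda_\eta$. The letters $c$ (small) and $\beta$ (large) denote positive constants that may change from line to line. They never depend on the signals, and they depend on the nonlinearity only through its Lipschitz constant.

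\section{Problem Formulation}

Consider, for $t\ge0$, the system
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\dot x&=Ax+Bu+Sg(Vx,u,t)+F_xf+\nu_x,\\
y&=Cx+F_yf+\nu_y,
\end{aligned}\right.
\end{equation}
with state $x$, known input $u$, measured output $y$, unknown fault $f$, and unknown perturbation $\nu=\col[\nu_x,\nu_y]$. The signals $u$ and $\nu$ are Borel and locally bounded, and $\|\nu\|_\infty$ is a pointwise supremum. The setting of \cite{source} is $\nu=0$. Whenever $f^{(r)}$ appears, we assume $f\in H^r_{\rm loc}$.

\begin{assumption}[Lipschitz Nonlinearity]\label{as:lip}
The known function $g$ is Borel and locally bounded, and $|g(a,u,t)-g(a',u,t)|\le\alpha|a-a'|$ for all arguments, where $\alpha>0$. We call such functions admissible.
\end{assumption}

\subsection{Ultra-Local Observers}

For an order $r\ge1$, the augmented state $x_a=\col[x,f,\dots,f^{(r-1)}]$ satisfies
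\[
\dot x_a=A_ax_a+B_au+S_ag(V_ax_a,u,t)+D_af^{(r)}+\col[\nu_x,0],\qquad y=C_ax_a+\nu_y .
\]
Here $A_ax_a=\col[Ax+F_xf,\dot f,\dots,f^{(r-1)},0]$, $C_ax_a=Cx+F_yf$, $V_ax_a=Vx$, $B_a=\col[B,0]$, $S_a=\col[S,0]$, and $D_a=\col[0,I]$. We also write $\bar Cx_a=f$. Given gains $(E,K,J)$, set
\[
M=I+EC_a,\qquad N=MA_a-KC_a,\qquad L=K(I+C_aE)-MA_aE,
\]
and consider
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot z&=Nz+MB_au+Ly+MS_a\,g\big(V_a\hat x_a+J(y-C_a\hat x_a),u,t\big)+MD_av,\\
\hat x_a&=z-Ey,\qquad \hat f=\bar C\hat x_a .
\end{aligned}
\end{equation}
We take $z(0)$ to be $M$ times an initial guess of $x_a(0)$. For $v=0$, this is the observer of \cite{source}. The additional input $v$ will carry an estimate of $f^{(r)}$.

\begin{definition}[Certificate]
A certificate of order $r$ and level $\gamma>0$ consists of gains $(E,K,J)$, a matrix $P\succ0$, and scalars $\tau,\epsilon>0$ such that
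\[
\cQ(e,w,d):=2e^TP(Ne+MS_aw+MD_ad)+\tau\big(\alpha^2|(V_a-JC_a)e|^2-|w|^2\big)
\]
satisfies, for all $e,w,d$,
\begin{align}
\cQ(e,w,0)&\le-\epsilon|e|^2,\label{eq:c1}\\
\cQ(e,w,d)&\le\gamma^2|d|^2-|\bar Ce|^2.\label{eq:c2}
\end{align}
\end{definition}

By Schur complements, the two LMIs of \cite[Thm.~1]{source}, with variables $P$ and $\rho$, are \eqref{eq:c1}--\eqref{eq:c2} for the matrix $2P$, the multiplier $\tau=2/\alpha$, and $\gamma=\sqrt{2\rho}$. The $\mathcal L_2$ LMI of \cite[Prop.~2]{robust} also implies \eqref{eq:c2}, with $\gamma$ equal to the gain it certifies. The next assumption therefore holds whenever the program of \cite{source} is feasible.

\begin{assumption}[Feasibility at One Order]\label{as:cert}
There is a certificate of some order $k\ge1$ and some level $\gamma_0>0$.
\end{assumption}

Unless another order is specified, $x_a$ and \eqref{eq:obs} refer to this certificate.

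\subsection{Estimators and Gains}

An \emph{estimator} of order $r$ maps an initial guess of $\col[x,f,\dots,f^{(r-1)}](0)$ and the data $(u,y)$ on $[0,t]$ to estimates $\hat x(t)$ and $\hat f(t)$. We denote the error of the initial guess by $e_0$. As in \cite{source}, the estimator may use $g$, but its bounds must hold with the same constants for all admissible $g$.

\begin{definition}[Gains]
Let $\nu=0$. An estimator of order $r$ has ISS-gain at most $\gamma$ if, for some $c,\beta>0$, all trajectories, and all $t\ge0$,
\[
|\hat x(t)-x(t)|+|\hat f(t)-f(t)|\le\beta\ee^{-ct}|e_0|+\gamma\|f^{(r)}\|_\infty .
\]
It has $\mathcal L_2$-gain at most $\gamma$ if, in the same sense,
\[
\int_0^t|\hat f-f|^2\le\beta|e_0|^2+\gamma^2\int_0^t|f^{(r)}|^2 .
\]
\end{definition}

\subsection{Band-Limited Faults}

A \emph{band} is a compact set $\Lambda=-\Lambda\subset\R$ containing $0$. Let $\cB_\Lambda$ be the space of smooth faults on $\R$ with spectrum in $\Lambda$ and bounded $k$-th derivative. It contains the polynomials of degree at most $k$, all absolutely convergent sums of sinusoids with frequencies in $\Lambda$, and all finite-energy signals with spectrum in $\Lambda$. Define
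\[
\cR(\zeta)=\begin{bmatrix}\zeta I-A&-S&-F_x\\ C&0&F_y\end{bmatrix}.
\]

\begin{definition}[Visible Bands and Blind Frequencies]
A silent trajectory is a bounded real signal $X=\col[\xi,w,\phi]$ on $\R$, with $\xi$ locally absolutely continuous, such that $\cR(\partial)X=0$ and $|w|\le\alpha|V\xi|$ almost everywhere. A band $\Lambda$ is visible if the only silent trajectory whose component $\phi$ has spectrum in $\Lambda$ is zero. A frequency $\omega\in\R$ is blind if $\ker\cR(i\omega)$ contains a nonzero complex vector $\col[\xi,w,\phi]$ with $|w|\le\alpha|V\xi|$.
\end{definition}

Silent trajectories describe differences between solutions of \eqref{eq:sys} that produce the same data. No spectral restriction is placed on $\xi$ or $w$.

\begin{problem}[Fault Reconstruction]
Let Assumptions~\ref{as:lip} and \ref{as:cert} hold. \textbf{1)} Determine how the achievable gains depend on the order $r$. \textbf{2)} Determine the bands $\Lambda$ that admit \emph{exact reconstruction}. By this we mean an estimator of order $k$ for which, when $\nu=0$, we have $\hat f(t)-f(t)\to0$ as $t\to\infty$, uniformly over admissible $g$, inputs $u$, and faults $f\in\cB_\Lambda$ with $|e_0|+\|f^{(k)}\|_\infty\le1$.
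\end{problem}

\section{Solution to Problem 1}

\subsection{Consequences of the Certificate}

Let $e=z-Mx_a$, so that $\hat x_a-x_a=e-E\nu_y$.

\begin{lemma}[Dissipation]\label{lem:diss}
For each $\gamma>\gamma_0$, the function $W=(\gamma/\gamma_0)e^TPe$ satisfies
\begin{equation}\label{eq:diss}
\dot W\le-\lambda W-|\hat f-f|^2+\gamma^2|v-f^{(k)}|^2+\beta|\nu|^2
\end{equation}
for all sufficiently small $\lambda>0$. For two runs of \eqref{eq:obs} on the same data, the same inequality holds with $(e,\hat f-f,v-f^{(k)},\nu)$ replaced by $(z_1-z_2,\hat f_1-\hat f_2,v_1-v_2,0)$.
\end{lemma}
\begin{pf}
Put $d=v-f^{(k)}$ and $w=g(V_ax_a+(V_a-JC_a)e,u,t)-g(V_ax_a,u,t)$. Since $NM+LC_a=MA_a$, we have
\[
\dot e=Ne+MS_aw+MD_ad+O(|\nu|),\qquad |w|\le\alpha|(V_a-JC_a)e|.
\]
With $\theta=\gamma_0/\gamma$, write $\cQ(e,w,d)=\theta\cQ(e,w,d/\theta)+(1-\theta)\cQ(e,w,0)$. Then \eqref{eq:c1}--\eqref{eq:c2} give
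\[
\dot W\le\gamma^2|d|^2-|\bar Ce|^2-c|e|^2+\beta|e||\nu|.
\]
As $\hat f-f=\bar Ce+O(|\nu|)$, Young's inequality yields \eqref{eq:diss}. The difference of two runs obeys an equation of the same form without the $\nu$ terms.
\end{pf}

\begin{lemma}[Silent Solutions]\label{lem:silent}
Let $\cR(\partial)\col[\xi,w,\phi]=0$ with $\phi$ smooth. For any order $r$ and any gains, $e=\col[\xi,\phi,\dots,\phi^{(r-1)}]$ satisfies
\begin{equation}\label{eq:lift}
\dot e=Ne+MS_aw+MD_a\phi^{(r)},\qquad (V_a-JC_a)e=V\xi .
\end{equation}
Under Assumption~\ref{as:cert}, a silent trajectory with $\phi=0$ is zero. Moreover, if $\omega$ is blind with vector $\col[\xi,w,\phi]$, then $\phi\ne0$ and $|\omega|\ge\gamma_0^{-1/k}$.
\end{lemma}
\begin{pf}
We have $C_ae=0$, and hence $\dot e=M\dot e=M(A_ae+S_aw+D_a\phi^{(r)})$. This gives \eqref{eq:lift}, and consequently
\begin{equation}\label{eq:Qid}
\cQ(e,w,\phi^{(r)})=\partial(e^*Pe)+\tau(\alpha^2|V\xi|^2-|w|^2).
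\end{equation}
For complex signals, $\cQ$ is summed over the real and imaginary parts.

Now take $r=k$. If a silent trajectory has $\phi=0$, then \eqref{eq:c1} gives $\partial(e^TPe)\le-\epsilon|e|^2$ on $\R$. Boundedness forces $e=0$, and so $w=0$. For a blind frequency, apply \eqref{eq:Qid} to $\ee^{i\omega t}\col[\xi,w,\phi]$. Then $e^*Pe$ is constant, so $\cQ\ge0$. Thus \eqref{eq:c1} excludes $\phi=0$, and \eqref{eq:c2} gives $|\phi|\le\gamma_0|\omega|^k|\phi|$.
\end{pf}

\subsection{ISS and $\mathcal L_2$ Gains at Higher Orders}

Inequality \eqref{eq:diss} can be integrated against any weight $\psi$ with $\dot\psi\le\lambda\psi$. In particular, the weight may decrease quickly towards the present. The next lemma exploits this freedom. Its key feature is that $\bar\mu$ does not depend on $r$. We write $\|h\|_\psi^2=\int\psi|h|^2$.

\begin{lemma}[Weighted Landau--Kolmogorov Inequality]\label{lem:lk}
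Let $0<\mu<\bar\mu$ and $0<\varepsilon<1$. For each sufficiently small $\lambda>0$ there is $\beta$ with the following property. For every $r\ge k$, there is a smooth $\psi>0$ on $(-\infty,0]$ with
\begin{equation}\label{eq:psi}
\psi(0)=1,\qquad \dot\psi\le\lambda\psi,\qquad \psi(s)\le\beta\ee^{(2+\varepsilon)r+\lambda s},
\end{equation}
such that every $h\in H^r_{\rm loc}(-\infty,0]$ satisfies
\begin{equation}\label{eq:lk}
\|h^{(k)}\|_\psi^2\le\bar\mu^{2k}\big(\|h\|_\psi^2+\delta_r^2\|h^{(r)}\|_\psi^2\big),\qquad \delta_r^2=\beta\ee^r\mu^{-2r}.
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{ap:lk}.

\begin{propos}[Exponential Gain Bounds]\label{pr:upper}
Let $\kappa>\ee^{3/2}\gamma_0^{1/k}$. There are $\beta,\lambda>0$ such that, for every $r\ge k$, some estimator of order $r$ satisfies
\begin{equation}\label{eq:upper}
|\hat x_a(t)-x_a(t)|^2\le\beta^r\ee^{-\lambda t}|e_0|^2+\beta|\nu(t)|^2+\beta\int_0^t\ee^{-\lambda(t-s)}\big(\kappa^{2r}|f^{(r)}|^2+\ee^{3r}|\nu|^2\big)ds .
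\end{equation}
It is computed by iterating a contraction whose factor does not depend on $r$ or $t$.
\end{propos}
\begin{pf}
Choose $\gamma>\gamma_0$, $\mu<\bar\mu$, and $\varepsilon\in(0,1)$ such that $q:=\gamma\bar\mu^k<1$ and $\ee^{(3+\varepsilon)/2}/\mu\le\kappa$. Take $\lambda$ small enough for Lemmas~\ref{lem:diss} and \ref{lem:lk}. Fix $t$, and let $\|\cdot\|_\psi$ now refer to the weight $\psi(s-t)$ on $(-\infty,t]$. Let $\cH$ be the Hilbert space with norm
\[
\|h\|_\cH^2=\|h\|_\psi^2+\delta_r^2\|h^{(r)}\|_\psi^2 .
\]

Given $h\in\cH$, run \eqref{eq:obs} on $[0,t]$ with $v=h^{(k)}$, and call its fault output $\hat f_h$. For $s<0$, let $\hat f_h$ be the polynomial of degree less than $r$ specified by the initial guess. Define the smoothing spline
\[
\Psi(h)=\operatorname*{arg\,min}_{p\in\cH}\ \|p-\hat f_h\|_\psi^2+\delta_r^2\|p^{(r)}\|_\psi^2 .
\]
This amounts to projecting $(\hat f_h,0)$ orthogonally onto the closed subspace $\{(p,\delta_rp^{(r)}):p\in\cH\}$. Integrate the two-run version of \eqref{eq:diss} against the weight and use \eqref{eq:lk}. This gives
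\[
\|\Psi(h_1)-\Psi(h_2)\|_\cH\le\|\hat f_{h_1}-\hat f_{h_2}\|_\psi\le\gamma\|h_1^{(k)}-h_2^{(k)}\|_\psi\le q\|h_1-h_2\|_\cH .
\]
Let $h$ be the fixed point, and let $\hat x_a(t)$ be the final value of the corresponding run. This estimate is causal. It is also measurable in $t$, because in the variable $s-t$ the map $\Psi$, and hence its fixed point, depends continuously on $t$.

Extend $f$ to $s<0$ by its Taylor polynomial of degree $r-1$, so that $f\in\cH$. The projection property and the integral of \eqref{eq:diss} give, respectively,
\begin{align*}
\|h-f\|_\cH^2&\le\|\hat f_h-f\|_\psi^2+\delta_r^2\|f^{(r)}\|_\psi^2,\\
W(t)+\|\hat f_h-f\|_\psi^2&\le q^2\|h-f\|_\cH^2+\mathcal J,
\end{align*}
where
\[
\mathcal J=\psi(-t)W(0)+\int_{-\infty}^0\psi(s-t)|\hat f_h-f|^2ds+\beta\int_0^t\psi(s-t)|\nu|^2ds .
\]
Adding the two inequalities, we obtain
\begin{equation}\label{eq:key}
W(t)+(1-q^2)\|h-f\|_\cH^2\le\delta_r^2\|f^{(r)}\|_\psi^2+\mathcal J .
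\end{equation}
By \eqref{eq:psi}, $\delta_r^2\psi(s-t)\le\beta\kappa^{2r}\ee^{-\lambda(t-s)}$. Since $\int_0^\infty\ee^{-\lambda s}(s^j/j!)^2ds\le4^j\lambda^{-2j-1}$, the first two terms of $\mathcal J$ are at most $\beta^r\ee^{-\lambda t}|e_0|^2$. Finally, $|\hat x_a-x_a|^2\le\beta(W+|\nu|^2)$, which proves \eqref{eq:upper}.
\end{pf}

\begin{remark}[Higher Derivatives and Unknown Degree]
By \eqref{eq:key} and Sobolev embedding on $[t-1,t]$, the errors $h^{(j)}(t)-f^{(j)}(t)$, $j<r$, also satisfy ISS bounds, with constants depending on $r$. Moreover, take $\nu=0$, a zero initial guess, and $r=k+\lfloor ct\rfloor$ at time $t$, with $c$ small. By \eqref{eq:upper}, this single estimator converges exponentially for polynomial faults of every degree.
\end{remark}

\subsection{Lower Bounds}

\begin{definition}[Regular Unstable Zero]\label{def:zero}
A number $\zeta_0$ with $\operatorname{Re}\zeta_0>0$ is a regular unstable zero if $\cR(\zeta_0)\col[x_0,0,f_0]=0$ for some $x_0,f_0$ with $Vx_0\ne0$ and $f_0\ne0$, and $\operatorname{rank}\cR(\zeta_0)=\max_\zeta\operatorname{rank}\cR(\zeta)$.
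\end{definition}

Thus $\zeta_0$ is an invariant zero of $(A,F_x,C,F_y)$ whose state direction enters the nonlinearity. The rank condition holds, for example, if $\cR(\zeta_0)$ has full row rank.

\begin{propos}[Exponential and Factorial Lower Bounds]\label{pr:lower}
Suppose that $\zeta_0$ is a regular unstable zero. Then every estimator of order $r$ has $\mathcal L_2$-gain at least $|\zeta_0|^{-r}$. Furthermore, there is $c>0$ such that, at every order $r$, inequality \eqref{eq:c2} with $P\succ0$ and $\tau>0$ implies $\gamma\ge c^rr!$.
\end{propos}
\begin{pf}
Take $g=0$, $u=0$, and a zero initial guess. The real and imaginary parts of $\pm(x_0,f_0)\ee^{\zeta_0t}$ are four trajectories with $y=0$, so they produce the same estimate. Add their $\mathcal L_2$ inequalities and use $|\hat f-f|^2+|\hat f+f|^2\ge2|f|^2$. It follows that
\[
(1-\gamma^2|\zeta_0|^{2r})\int_0^t|f_0\ee^{\zeta_0s}|^2ds
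\]
is bounded above as $t\to\infty$. Hence $\gamma\ge|\zeta_0|^{-r}$. The second assertion is proved in Appendix~\ref{ap:fact}.
\end{pf}

\subsection{Exact Reconstruction of Band-Limited Faults}

Write $f=f_1+f_2$ with $f_1\in\cB_\Lambda$, and put
\[
\varrho=\|f_2^{(k)}\|_\infty+\|\nu\|_\infty .
\]
The estimators below do not know this decomposition, and their bounds hold for every such decomposition. We first estimate $f_1^{(k)}$ with a delay. We then combine estimates with different delays to reach the present time. Throughout, $\lambda$ is fixed as in Lemma~\ref{lem:diss} with $\gamma=2\gamma_0$.

\begin{lemma}[Delayed Estimates]\label{lem:lag}
Suppose that the band $\Lambda$ is visible or contains no blind frequency. There are $c,\beta>0$ such that, for all $t_0\ge\ell\ge0$, the initial guess and the data on $[0,t_0+\ell]$ determine a vector $v_{t_0,\ell}$ with
\begin{equation}\label{eq:lag}
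|v_{t_0,\ell}-f_1^{(k)}(t_0)|\le\beta\ee^{-c\ell}\big(\ee^{-\lambda(t_0-\ell)/2}|e_0|+\|f_1^{(k)}\|_\infty\big)+\beta(1+\ell)^{k+1}\varrho .
\end{equation}
If $\Lambda$ contains no blind frequency, this vector is computed by a contraction whose steps are linear least-squares problems.
\end{lemma}

The proof is given in Appendix~\ref{ap:lag}. For short delays, the error in \eqref{eq:lag} is not small. We therefore need a predictor that puts very little weight on recent samples.

\begin{lemma}[Extrapolation]\label{lem:ext}
Let $\Omega\ge0$, $c_0>0$, and $\delta=1/(\Omega+1)$. There are $c,\beta>0$ such that, for every $n\ge0$, some real numbers $b_0,\dots,b_n$ satisfy
\[
\sum_j|b_j|\ee^{-c_0j\delta}\le\beta\ee^{-cn},\qquad \sum_j|b_j|\le\beta\ee^{\beta n},\qquad
\Big\|h-\sum_jb_jh(\cdot-j\delta)\Big\|_\infty\le\beta\ee^{-cn}\|h\|_\infty
\]
for all bounded $h$ with spectrum in $[-\Omega,\Omega]$.
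\end{lemma}
\begin{pf}
We use the Bernstein--Walsh theorem \cite[Thm.~6.3.1]{ransford} in the following form. If a compact set in $\mathbb C$ has connected complement, then any function holomorphic near it is approximated on it, within $\beta\ee^{-cn}$, by a polynomial of degree at most $n$.

Let $\theta=\ee^{-c_0\delta/2}$. Apply the theorem to the disjoint union of the disc $\{|\zeta|\le\theta\}$ and the sector $\{\sqrt\theta\le|\zeta|\le2,\ |\arg\zeta|\le2\}$, with the function equal to $0$ near the disc and to $1$ near the sector. By symmetry, the resulting polynomial $p_n(\zeta)=\sum_jb_j\zeta^j$ can be taken real. Cauchy's estimate on the disc gives $|b_j|\le\beta\ee^{-cn}\theta^{-j}$, which proves the first two bounds.

Cauchy's estimates in the sector show that $1-p_n(\ee^{-i\omega\delta})$ and its first two derivatives are $O(\ee^{-cn})$ for $|\omega|\le\Omega+1$. Multiply this function by a fixed smooth cutoff supported in that interval and equal to $1$ near $[-\Omega,\Omega]$. The product is the Fourier transform of a kernel with $L^1$ norm $O(\ee^{-cn})$. The convolution of this kernel with $h$ equals $h-\sum_jb_jh(\cdot-j\delta)$.
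\end{pf}

\begin{propos}[Reconstruction Without Delay]\label{pr:band}
Suppose that the band $\Lambda$ is visible or contains no blind frequency. There are $c,\beta>0$ such that, for every $T\in(0,\infty]$, some estimator of order $k$ satisfies
\begin{equation}\label{eq:band}
|\hat x_a(t)-x_a(t)|\le\beta\ee^{-ct}|e_0|+\beta\ee^{-cT_t}\|f_1^{(k)}\|_\infty+\beta\ee^{\beta T_t}\varrho,\qquad T_t=\min\{t,T\}.
\end{equation}
Conversely, a band that is not visible does not admit exact reconstruction.
\end{propos}
\begin{pf}
Apply Lemma~\ref{lem:ext} with $\Omega=\max\Lambda$, with $c_0$ the rate in \eqref{eq:lag}, and with $n=\lfloor T_t/(2\delta)\rfloor$. The vector
\[
v(t)=\sum_{j=0}^nb_j\,v_{t-j\delta,\,j\delta}
\]
uses only data on $[0,t]$. Since $t-2j\delta\ge t-T_t$, the two lemmas give
\[
|v(t)-f_1^{(k)}(t)|\le\beta\ee^{-cT_t}\big(\ee^{-\lambda(t-T_t)/2}|e_0|+\|f_1^{(k)}\|_\infty\big)+\beta\ee^{\beta T_t}\varrho .
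\]
To obtain a measurable signal, evaluate $v$ only at $t_1=0$ and $t_{i+1}=t_i+\ee^{-T_{t_i}}$, and hold it constant in between. These instants tend to infinity. By Bernstein's inequality, $f_1^{(k)}$ has Lipschitz constant at most $\Omega\|f_1^{(k)}\|_\infty$. Hence $|v(t)-f^{(k)}(t)|$ is bounded almost everywhere by the right-hand side of \eqref{eq:band}, with some $c<\min\{1,\lambda/2\}$. Feed $v$ into a separate copy of \eqref{eq:obs}. Integrating \eqref{eq:diss}, and using $0\le T_t-T_s\le t-s$ for $s\le t$, gives \eqref{eq:band}.

Conversely, let $\col[\xi,w,\phi]$ be a nonzero silent trajectory with the spectrum of $\phi$ in $\Lambda$. By Lemma~\ref{lem:silent} and a time shift, we may assume $\phi(0)\ne0$. All derivatives of $\phi$ are bounded. Put $\Delta=w(V\xi)^T/|V\xi|^2$, with $\Delta=0$ where $V\xi=0$. After a change on a null set, $\Delta$ is Borel and has norm at most $\alpha$.

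For any $t_*>0$, take $g(a,u,t)=\Delta(t-t_*)a$, $u=0$, and a zero initial guess. Both trajectories $(x,f)=\pm(\xi,\phi)(\cdot-t_*)$ give $y=0$. For one of them, the fault estimation error at time $t_*$ is therefore at least $|\phi(0)|$. A scaling independent of $t_*$ ensures $|e_0|+\|f^{(k)}\|_\infty\le1$, so exact reconstruction fails.
\end{pf}

We can now state the main result.

\begin{theorem}[Fault Reconstruction from One Feasible Order]\label{th:main}
Consider system \eqref{eq:sys} under Assumptions~\ref{as:lip} and \ref{as:cert}.
\begin{enumerate}
\item For every $\kappa>\ee^{3/2}\gamma_0^{1/k}$ there is $\beta$ such that, at every order $r\ge k$, some estimator has both ISS-gain and $\mathcal L_2$-gain at most $\beta\kappa^r$.
\item If there is a regular unstable zero $\zeta_0$, then every estimator of order $r$ has $\mathcal L_2$-gain at least $|\zeta_0|^{-r}$. Every certificate of order $r$, and in particular the bound $\sqrt{2\rho^\star}$ of \cite[Thm.~1]{source}, has level at least $c^rr!$, with $c>0$ independent of $r$.
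\item A band $\Lambda$ admits exact reconstruction if and only if it is visible. In that case, one estimator achieves
\[
|\hat x_a(t)-x_a(t)|\le\beta\ee^{-ct}\big(|e_0|+\|f^{(k)}\|_\infty\big)
\]
for $\nu=0$ and all $f\in\cB_\Lambda$. Every band without blind frequencies is visible. This includes every band contained in $(-\gamma_0^{-1/k},\gamma_0^{-1/k})$.
\end{enumerate}
\end{theorem}
\begin{pf}
Set $\nu=0$ in \eqref{eq:upper}. Bounding $|f^{(r)}|$ by its supremum gives the ISS-gain, and integrating in $t$ gives the $\mathcal L_2$-gain. Part 2 is Proposition~\ref{pr:lower}. The equivalence and the bound in part 3 follow from Proposition~\ref{pr:band} with $T=\infty$ and $f_2=0$. The same proposition shows that a band without blind frequencies admits exact reconstruction, and is therefore visible. The last assertion follows from Lemma~\ref{lem:silent}.
\end{pf}

\begin{remark}[Critical Bandwidth]
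Subbands of a visible band are visible. By \eqref{eq:stab} below, so are its sufficiently small neighborhoods. Hence there is $\Omega^\star\in[\gamma_0^{-1/k},\infty]$ such that $[-\Omega,\Omega]$ admits exact reconstruction if and only if $\Omega<\Omega^\star$.
\end{remark}

\begin{remark}[Robustness and Scope]
For finite $T$, \eqref{eq:band} is an ISS bound for arbitrary faults and perturbations, and the gain on $\cB_\Lambda$ is exponentially small in $T$. If $\|f_1^{(k)}\|_\infty\le1$ and $\varrho\le\bar\varrho<1$, the choice $T=\log(1/\bar\varrho)/(c+\beta)$ gives an asymptotic error $O(\bar\varrho^{\,c/(c+\beta)})$. For $T=\infty$ we do not claim ISS.

Unlike the observer of \cite{source}, our estimators store past data. For a visible band that contains blind frequencies, the estimator is defined by an infimum for which we give no efficient algorithm. The comparison in parts 1 and 2 concerns large $r$; at small orders the SDP may give the better bound.
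\end{remark}

\section{Analytical Example}

Consider the scalar plant
\[
\dot x=-x+g(x,u,t)+2f,\qquad y=f-x,\qquad 0<\alpha<1 .
\]
For every $\zeta$, the kernel of $\cR(\zeta)$ is spanned by $\col[1,\zeta-1,1]$. Thus $\zeta_0=1$ is a regular unstable zero. There are no blind frequencies, because $|i\omega-1|>\alpha$.

\emph{Feasibility.} For $k=1$ and $a>0$, take $E=-K=\col[1+a,a]$, $J=-1$, and
\[
e^TPe=\frac{e_2^2}{a(1-\alpha)}+(e_2-e_1)^2,\qquad \tau=\frac1{\alpha(1-\alpha)},\qquad \gamma_0=\frac{1+1/a}{1-\alpha}.
\]
The error equations are $\dot e_2=-a(e_2+w)+(1+a)d$ and $\partial(e_2-e_1)=-(e_2-e_1)$, and $(V_a-JC_a)e=e_2$. Maximizing over $w$ gives
\[
\cQ\le-2e_2^2+2\gamma_0e_2d-2(e_2-e_1)^2 ,
\]
so this is a certificate of level $\gamma_0$. By Theorem~\ref{th:main}, every band admits exact reconstruction, although the plant is nonminimum phase. For $\alpha=1/2$ we have $\tau=2/\alpha$, as in \cite{source}, and taking $a$ large yields gains $O(9^r)$.

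\emph{The factorial loss occurs in the actual gain.} Fix gains of order $r$ satisfying \eqref{eq:c1}. Let $\gamma$ bound the actual $\mathcal L_2$-gain of \eqref{eq:obs}, with $v=0$, for both $g=0$ and $g=\alpha x/2$. For the system $\dot e=Ne+MS_aw+MD_ad$, let $\Phi_{fw},\Phi_{fd}$ be the transfer functions from $w,d$ to $\bar Ce$, and let $\Phi_{gw},\Phi_{gd}$ be those to $(V_a-JC_a)e$. By \eqref{eq:c1}, they are stable and $|\Phi_{gw}|\le1/\alpha$ on the closed right half-plane. The error transfer function for $g=\alpha x/2$ is $\Phi_{fd}+\alpha\Phi_{fw}\Phi_{gd}/(2-\alpha\Phi_{gw})$. Hence $|\Phi_{fd}|\le\gamma$ and $|\Phi_{fw}\Phi_{gd}|\le6\gamma/\alpha$ on that half-plane. Applying \eqref{eq:lift} to exponentials gives
\[
(\zeta-1)\Phi_{fw}+\zeta^r\Phi_{fd}=1=(\zeta-1)\Phi_{gw}+\zeta^r\Phi_{gd}.
\]
In particular $\gamma\ge1$. Put $\omega_0=(2\gamma)^{-1/r}\le1$. For $|\omega|\le\omega_0$, the first identity gives $|\Phi_{fw}(i\omega)|\ge1/(2\sqrt2)$. Thus $Z=\zeta^r\Phi_{gd}/(\zeta+1)$ satisfies $|Z(i\omega)|\le(9/\alpha)|\omega/\omega_0|^r$ on this interval. The second identity gives $Z(1)=1/2$ and $|Z|\le9/\alpha$ on the half-plane. Poisson's inequality for $\log|Z|$ at $\zeta=1$ now yields $\log(1/2)\le\log(9/\alpha)-r\omega_0/\pi$. Therefore
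\[
\gamma\ge\frac12\Big(\frac{r}{\pi\log(18/\alpha)}\Big)^r .
\]

\emph{The constant $\ee^{3/2}$ cannot be replaced by a number below $\ee$.} Fix $\theta\in(0,1)$. Let $\phi(s)=\ee^s$ for $s\le0$, and $\phi(s)=\sum_{j<r}s^j/j!$ for $s>0$. Chebyshev's inequality for the Poisson distribution shows that $\ee^{-s}\phi$ and $\ee^{-s}\dot\phi$ tend to $1$ uniformly on $s\le\theta r$ as $r\to\infty$. For large $r$, we thus have $|\dot\phi-\phi|\le\alpha\phi$ there.

Take $g=(\dot\phi/\phi-1)(t-t_*)\,x$ up to time $t_*+\theta r$, and $g=0$ afterwards. Until that time, both $x=f=\pm\phi(\cdot-t_*)$ give $y=0$. Letting $t_*\to\infty$ removes the initial error, so the $\mathcal L_2$-gain $\gamma$ of any estimator of order $r$ satisfies
\[
\frac{\gamma^2}{2}\ge\int_{-\infty}^{\theta r}\phi^2=(1+o(1))\frac{\ee^{2\theta r}}2 .
\]
The claim follows because $\theta$ and $\gamma_0$ can both be taken arbitrarily close to $1$.

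\section{Conclusion}

Feasibility of the ultra-local observer program at one order is enough to obtain ISS and $\mathcal L_2$ gains that are at most exponential in every higher order. For plants with a regular unstable zero, this dependence is optimal up to the base, and it replaces the factorial growth of the SDP bounds. Under the same hypothesis, visibility is necessary and sufficient for exact reconstruction of a band from noise-free data, uniformly over the Lipschitz class. Two questions remain open: the best constant in the base, which lies between $\ee$ and $\ee^{3/2}$, and finite-dimensional implementations of the estimators.

\appendix

\subsection{Proof of Lemma \ref{lem:lk}}\label{ap:lk}

Let $\sigma^2=r/\mu^2$ and $\Gamma(s)=\ee^{-s^2/(2\sigma^2)}$. The orthonormal Hermite polynomials $p_i$ of $L^2(\R,\Gamma)$ satisfy
\[
\dot p_i=\sqrt i\,p_{i-1}/\sigma,\qquad sp_i=\sigma\big(\sqrt{i+1}\,p_{i+1}+\sqrt i\,p_{i-1}\big).
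\]
Let $h\in H^r_{\rm loc}(\R)$ with $h^{(r)}=\sum_ic_ip_i\in L^2(\Gamma)$. Put $R=\sum_ic_i\sigma^r\sqrt{i!/(i+r)!}\,p_{i+r}$. Then $p=h-R$ is a polynomial of degree less than $r$, and for $0\le j\le r$,
\begin{equation}\label{eq:rem}
\|R^{(j)}\|_\Gamma^2\le\frac{\sigma^{2(r-j)}}{(r-j)!}\|h^{(r)}\|_\Gamma^2\le\ee^r\mu^{2j-2r}\|h^{(r)}\|_\Gamma^2 .
\end{equation}
The two recurrences give $\|p^{(k)}\|_\Gamma\le\mu^k\|p\|_\Gamma$ and $\|s^mp\|_\Gamma\le(2\sigma\sqrt{r+m})^m\|p\|_\Gamma$.

Set $b=\sqrt{1+\varepsilon/4}$. Fix an integer $m$, independent of $r$, such that $a=(1-b^{-2m})^{-1/2}$ satisfies $a\mu^k<\bar\mu^k$. With $\ell=2b\sigma\sqrt{r+m}$, Markov's inequality gives $\|p1_{s>\ell}\|_\Gamma^2\le b^{-2m}\|p\|_\Gamma^2$. Hence $\|p\|_\Gamma\le a\|p1_{s\le\ell}\|_\Gamma$. Together with \eqref{eq:rem} for $j=0$ and $j=k$, this yields
\[
\|h^{(k)}\|_\Gamma\le a\mu^k\|h1_{s\le\ell}\|_\Gamma+(1+a)\ee^{r/2}\mu^{k-r}\|h^{(r)}\|_\Gamma .
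\]
By Young's inequality,
\begin{equation}\label{eq:gauss}
\|h^{(k)}\|_\Gamma^2\le\bar\mu^{2k}\big(\|h1_{s\le\ell}\|_\Gamma^2+\beta\ee^r\mu^{-2r}\|h^{(r)}\|_\Gamma^2\big).
\end{equation}
This also holds, trivially, when $\|h^{(r)}\|_\Gamma=\infty$.

Now let $h$ be defined on $(-\infty,0]$, and extend it by its Taylor polynomial of degree $r-1$ at $0$. For $\theta\le0$, apply the translate of \eqref{eq:gauss} with weight $\Gamma(s-\theta+\ell)$ and cutoff $s\le\theta$. Its right-hand side involves $h$ only on $(-\infty,0]$. Multiplying by $\ee^{\lambda\theta}$ and integrating over $\theta\le0$ proves \eqref{eq:lk} for the weight
\[
\tilde\psi(s)=\int_{-\infty}^0\ee^{\lambda\theta}\Gamma(s-\theta+\ell)\,d\theta=\ee^{\lambda s}\int_s^\infty\ee^{-\lambda s'}\Gamma(s'+\ell)\,ds' .
\]
The function $\ee^{-\lambda s}\tilde\psi(s)$ is decreasing and bounded by $\sqrt{2\pi}\,\sigma\ee^{\lambda\ell+\lambda^2\sigma^2/2}$. Since $\ell$ and $\sigma^2$ are $O(r)$, this bound is at most $\beta\ee^{\varepsilon r/2}$ for small $\lambda$. Since $\ell/\sigma^2$ and $1/\sigma^2$ are bounded, we also have
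\[
\tilde\psi(0)\ge\ee^{-\lambda}\Gamma(\ell+1)\ge c\,\ee^{-2b^2r}=c\,\ee^{-(2+\varepsilon/2)r}.
\]
Thus $\psi=\tilde\psi/\tilde\psi(0)$ satisfies \eqref{eq:psi}. \hfill$\blacksquare$

\subsection{The Factorial Bound in Proposition \ref{pr:lower}}\label{ap:fact}

We construct one test trajectory that works for all orders. Choose a square submatrix of $\cR(\zeta)$ of maximal size that is nonsingular at $\zeta_0$. Fix the remaining coordinates at their values in $\col[x_0,0,f_0]$, solve by Cramer's rule, and multiply by the determinant normalized to $1$ at $\zeta_0$. By the rank condition, this gives a polynomial vector $X(\zeta)$ with
\[
\cR(\zeta)X(\zeta)=0,\qquad X(\zeta_0)=\col[x_0,0,f_0].
\]

For $a\in H^1(0,\infty)$ with Gaussian decay, define
\[
h_a(s)=\int_0^\infty a(\omega)\cos(\omega\sqrt{-s})\,d\omega\quad(s\le0),\qquad
(\mathcal Ia)(\omega)=\frac12\int_\omega^\infty\omega'a(\omega')\,d\omega' .
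\]
Since $\partial_s\cos(\omega\sqrt{-s})=\frac\omega2\int_0^\omega\cos(\omega'\sqrt{-s})\,d\omega'$, we have $\dot h_a=h_{\mathcal Ia}$. Substitute $s=-\theta^2$, and use $2\theta\le1+\theta^2$ and Plancherel's theorem. This gives $\|h_a\|_2^2\le\frac\pi2\|a\|_{H^1}^2$.

For $a(\omega)=(\pi\zeta_0)^{-1/2}\ee^{-\omega^2/(4\zeta_0)}$, we have $h_a(s)=\ee^{\zeta_0s}$. Let $a_R(\omega)=a(\omega)\min\{1,(R-\omega)_+\}$. By dominated convergence, $\mathcal I^ja_R\to\mathcal I^ja$ in $H^1$ as $R\to\infty$, for each $j$. Hence each derivative of $h_{a_R}$ converges in $L^2(-\infty,0)$ to that of $\ee^{\zeta_0s}$. Since $Vx_0\ne0$ and $f_0\ne0$, we can fix $R$ so that $\col[\xi,w,\phi]=X(\partial)h_{a_R}$ satisfies
\[
\|w\|_2\le\alpha\|V\xi\|_2,\qquad \|\phi\|_2>0 .
\]

The function $\mathcal I^ja_R$ vanishes outside $[0,R]$, and induction gives
\[
|\mathcal I^ja_R(\omega)|\le\|a\|_\infty\frac{(R^2-\omega^2)^j}{4^jj!}\qquad(0\le\omega\le R).
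\]
For $j\ge1$, its derivative is $-\frac\omega2\mathcal I^{j-1}a_R$. Thus $\|h_{a_R}^{(j)}\|_2\le\beta^{j+1}/j!$, and so $\|\phi^{(r)}\|_2\le\beta^r/r!$ for all $r\ge1$.

Finally, integrate \eqref{eq:c2} over $(-\infty,0]$ using \eqref{eq:Qid}. The state $e$ belongs to $H^1$, so it vanishes at $-\infty$. The boundary term at $0$ and the integral of the multiplier term are nonnegative. Hence $\|\phi\|_2\le\gamma\|\phi^{(r)}\|_2$, which gives $\gamma\ge c^rr!$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:lag}}\label{ap:lag}

For $\ell<1$, take $v_{t_0,\ell}=0$. Let $\ell\ge1$, put
\[
a=\ee^{-\lambda(t_0-\ell)/2}|e_0|+\|f_1^{(k)}\|_\infty+\varrho ,
\]
and move the time origin to $t_0$. The parameters $\eta,\varepsilon\in(0,1)$ below will be fixed in Step 3 or Step 4, using only the plant matrices, $\alpha$, and $\Lambda$.

\emph{Step 1: Localizing the fault.} Run \eqref{eq:obs} with $v=0$ from the initial time. By Lemma~\ref{lem:diss}, $|\hat x_a-x_a|\le\beta a$ on $[-\ell,\ell]$. Let $p$ be the polynomial of degree less than $k$ whose derivatives at $0$ are the fault components of $\hat x_a(0)$. Transfer the Taylor polynomial of $f_2$ at $0$, of degree $k-1$, to $f_1$. This is allowed because $0\in\Lambda$, and it does not change the $k$-th derivatives. Then $h=f_1-p$ has spectrum in $\Lambda$, and
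\[
|h(s)|\le\beta a(1+|s|)^k\ \text{ on }\R,\qquad |f_2(s)|\le\varrho|s|^k\ \text{ on }[-\ell,\ell].
\]

Let $\Gamma(s)=\ee^{-\varepsilon s^2/(2\ell)}$, so that $\cF\Gamma(\omega)=\sqrt{2\pi\ell/\varepsilon}\,\ee^{-\ell\omega^2/(2\varepsilon)}$. Take a smooth cutoff $\varphi$ supported in $\Lambda_{\eta/4}$ and equal to $1$ near $\Lambda$. Then
\[
2\pi\,\cF(\Gamma h)(\omega)=\big\langle\cF h,\ \varphi\,\cF\Gamma(\omega-\cdot)\big\rangle .
\]
By the growth bound on $h$, this is at most $\beta a$ times the $C^{k+2}$ norm of the test function. For $\omega\notin\Lambda_{\eta/2}$, it is therefore at most $\beta a\,\ee^{-c\ell(1+\omega^2)}$.

Define $\phi^\circ$ by multiplying $\cF(\Gamma h)$ by a fixed real, even, smooth cutoff supported in $\Lambda_\eta$ and equal to $1$ on $\Lambda_{\eta/2}$. Then $\Gamma h-\phi^\circ$ and its first $k$ derivatives are $O(a\ee^{-c\ell})$ in both $L^2$ and $L^\infty$. Put $\Pi(\phi)=(\phi/\Gamma)^{(k)}(0)$. Since $\Pi(\Gamma h)=f_1^{(k)}(0)$, we obtain
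\begin{equation}\label{eq:Pi}
|\Pi(\phi^\circ)-f_1^{(k)}(0)|\le\beta a\ee^{-c\ell}.
\end{equation}
For any $\phi$ with spectrum in $\Lambda_\eta$, the Bernstein and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:Pib}
|\Pi(\phi)|\le\beta\min\{\|\phi\|_\infty,\|\phi\|_2\}.
\end{equation}

\emph{Step 2: Localizing the plant.} Let $\chi=(\Gamma-\Gamma(\ell))_+$ and $b(s)=-(\varepsilon s/\ell)1_{|s|<\ell}$. Then $|b|\le\varepsilon$ and $\dot\chi=b\chi+b\Gamma(\ell)$. Define
\[
U=\chi(Bu+F_xp)+b\Gamma(\ell)\hat x,\qquad Y=\chi(y-F_yp),\qquad \mathbf g(\xi)=\chi\,g(V\xi/\chi,u,\cdot),
\]
all equal to zero outside $(-\ell,\ell)$. These quantities are known, and $|\mathbf g(\xi)-\mathbf g(\xi')|\le\alpha|V(\xi-\xi')|$ pointwise. Consider the residual
\[
\cE(\xi,\phi)=\cR(\partial)\col[\xi,\mathbf g(\xi),\phi]-\col[b\xi+U,\,Y].
\]
For $\xi^\circ=\chi x$, equation \eqref{eq:sys} gives
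\[
\cE^\circ:=\cE(\xi^\circ,\phi^\circ)=\col\big[F_x\tilde\phi+\chi\nu_x+b\Gamma(\ell)(x-\hat x),\ -F_y\tilde\phi-\chi\nu_y\big],
\]
where $\tilde\phi=(\chi-\Gamma)h+(\Gamma h-\phi^\circ)+\chi f_2$. Since $|\chi-\Gamma|\le\sqrt{\Gamma(\ell)\Gamma}$ and $\Gamma(\ell)=\ee^{-\varepsilon\ell/2}$, Step 1 yields
\begin{equation}\label{eq:res}
\|\cE^\circ\|_2+\|\cE^\circ\|_\infty\le\beta\big(a\ee^{-c\ell}+\ell^{k+1}\varrho\big).
\end{equation}
By \eqref{eq:Pi}, it remains to estimate $\Pi(\phi^\circ)$ with an error bounded by a constant times the left-hand side of \eqref{eq:res}.

\emph{Step 3: Visible bands.} We claim that there are $\eta,\beta_0>0$ such that
\begin{equation}\label{eq:stab}
\|\xi\|_\infty+\|\phi\|_\infty\le\beta_0\|\cR(\partial)X\|_\infty
\end{equation}
for all bounded $X=\col[\xi,w,\phi]$ with $\xi$ Lipschitz, $|w|\le\alpha|V\xi|$, and the spectrum of $\phi$ in $\Lambda_\eta$.

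Otherwise there are such signals $X_j$, with $\eta=1/j$, for which $\|\xi_j\|_\infty+\|\phi_j\|_\infty=1$ and $\|\cR(\partial)X_j\|_\infty\to0$. After time shifts, $|\xi_j(0)|+|\phi_j(0)|\ge1/3$. The derivatives $\dot\xi_j$ are uniformly bounded by the first block row of $\cR$, and the $\dot\phi_j$ by Bernstein's inequality. Along a subsequence, $(\xi_j,\phi_j)$ converges locally uniformly and $w_j$ converges weak-$*$ in $L^\infty$. The limit $X$ is nonzero and solves $\cR(\partial)X=0$, and its component $\phi$ has spectrum in $\Lambda$. Weak lower semicontinuity gives $\int_I|w|\le\alpha\int_I|V\xi|$ on every bounded interval $I$, so $X$ is silent. This contradicts visibility.

Take $\varepsilon\le1/(2\beta_0)$. Call $(\xi,\phi)$ a candidate if both components are bounded, $\xi$ is Lipschitz, and $\phi$ has spectrum in $\Lambda_\eta$. Apply \eqref{eq:stab} to the difference of two candidates, with $w=\mathbf g(\xi)-\mathbf g(\xi')$, and absorb the term $b(\xi-\xi')$. With \eqref{eq:Pib}, this gives a constant $\beta_1$ such that
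\[
|\Pi(\phi)-\Pi(\phi')|\le\beta_1\big(\|\cE(\xi,\phi)\|_\infty+\|\cE(\xi',\phi')\|_\infty\big).
\]
Following McShane's extension formula \cite{mcshane}, define the $i$-th entry of $v_{t_0,\ell}$ as the infimum of $\Pi_i(\phi)+\beta_1\|\cE(\xi,\phi)\|_\infty$ over all candidates. Since $(\xi^\circ,\phi^\circ)$ is a candidate, this entry lies within $\beta_1\|\cE^\circ\|_\infty$ of $\Pi_i(\phi^\circ)$. This proves \eqref{eq:lag} for visible bands.

\emph{Step 4: Bands without blind frequencies.} We claim that, for some integer $j\ge2$,
\begin{equation}\label{eq:freq}
\alpha^2|V\xi|^2+j^{-1}\big(|\xi|^2+|\phi|^2\big)\le(1-j^{-1})\big(|w|^2+j^2|\cR(i\omega)X|^2\big)
\end{equation}
for all $\omega\in\R$ and all complex vectors $X=\col[\xi,w,\phi]$, where $\phi=0$ is required if $\omega\notin\Lambda_{1/j}$.

Otherwise there are violating pairs $(\omega_j,X_j)$ with $|X_j|=1$. Then $\cR(i\omega_j)X_j\to0$, and a subsequence of $X_j$ tends to a unit vector $X$ with $|w|\le\alpha|V\xi|$. If $|\omega_j|\to\infty$ along this subsequence, then $\phi=0$, and the first block row of $\cR$ gives $\xi=0$. Hence $w=0$, which is impossible. So a further subsequence of $\omega_j$ tends to a blind frequency $\omega$. By Lemma~\ref{lem:silent}, $\phi\ne0$, which forces $\omega\in\Lambda$. This is again a contradiction.

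Fix this $j$ and set $\eta=1/j$. Consider the real signals $X\in H^1\times L^2\times L^2$ on $\R$ whose component $\phi$ has spectrum in $\Lambda_\eta$, and put $\cT X=\col[w,\,j\cR(\partial)X]$. By \eqref{eq:freq} and Plancherel's theorem,
\[
\alpha\|V\xi\|_2\le\sqrt{1-1/j}\,\|\cT X\|_2,\qquad \max\{\|\xi\|_2,\|\phi\|_2\}\le\sqrt j\,\|\cT X\|_2 .
\]
The first block row of $\cR$ then also bounds $\|\dot\xi\|_2$, so these signals form a Hilbert space with norm $\|\cT X\|_2$. Define
\[
\Xi(X)=\operatorname*{arg\,min}_{X'}\big\|\cT X'-\col[\mathbf g(\xi),\ j(b\xi+U),\ jY]\big\|_2 .
\]
Orthogonal projections are nonexpansive, so $\Xi$ has Lipschitz constant at most $q=\sqrt{1-1/j}+j^{3/2}\varepsilon$. Choose $\varepsilon$ so that $q<1$. Let $X^\star$ be the fixed point, and set $v_{t_0,\ell}=\Pi(\phi^\star)$.

For $X^\circ=\col[\xi^\circ,\mathbf g(\xi^\circ),\phi^\circ]$, we have $\|\cT(\Xi(X^\circ)-X^\circ)\|_2\le j\|\cE^\circ\|_2$. Consequently,
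\[
\|\phi^\star-\phi^\circ\|_2\le\frac{j^{3/2}}{1-q}\,\|\cE^\circ\|_2 .
\]
Together with \eqref{eq:Pi}--\eqref{eq:res}, this proves \eqref{eq:lag}. \hfill$\blacksquare$

\end{document}
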